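\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Polynomial-time estimators for the multivariate von Mises sine model with hidden angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score matching fits the multivariate von Mises sine model without its
normalizing constant, but it needs every angle to be observed. Here $d$
angles are observed and an unknown number $h\le d$ are hidden. If the
concentrations are positive and the matrix of interactions between
observed and hidden angles has rank $h$, the whole model is shown to be
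identifiable, up to relabelling, rotating and reflecting the hidden
angles. All three blocks of interactions may be dense and of arbitrary
sign. A root-$n$ consistent estimator is obtained from the null space of
a matrix of sample moments. Its sample size and running time are
polynomial in $d$, in the size of the parameters, and in the reciprocals
of the concentrations and of the least singular value of that
interaction matrix. For this bound, either the observed concentrations
must be at most logarithmic, or the observed angles must form two known
groups, each of which satisfies the rank condition with any one angle
removed.
\end{abstract}

Some key words: Boltzmann machine, hybrid estimator, identifiability,
latent variable, score matching, torus, Weyl algebra.

\section{Introduction}

The score matching estimator of Hyv\"arinen (2005) was developed for
directional data by Mardia, Kent and Laha (2016). One of their main
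examples is the sine model on the torus (Singh et al., 2002; Mardia et
al., 2008). Their hybrid estimator centres each angle and then solves
linear equations in the sample moments. Related methods are used to
estimate networks of coupled phases (Klein et al., 2020). For polynomial
exponential families on Euclidean space, score matching can succeed in
polynomial time even when likelihood computations are NP-hard (Pabbaraju
et al., 2023).

These results concern fully observed systems. If some angles are hidden,
the score of the observed density is a posterior expectation over the
hidden angles, and an intractable integral returns. Existing versions of
score matching approximate this posterior (e.g.\ Bao et al., 2020).
Finite mixtures of unnormalized models have also been studied (Matsuda
and Hyv\"arinen, 2019). With many hidden variables, the known guarantees
rely on special structure. Chandrasekaran et al.\ (2012) treat Gaussian
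models with sparse observed interactions, and recover the hidden part as
a low-rank term. Anandkumar and Valluvan (2013) need locally tree-like
graphs and decay of correlations. Bresler et al.\ (2019) treat
ferromagnetic restricted Boltzmann machines of bounded degree, and show
that without the sign restriction the binary problem is as hard as
learning sparse parities with noise.

We show that for the sine model a rank condition can replace all such
assumptions on the graph and the signs. Under the bounds A1--A3 below,
which quantify the rank condition and deal with large observed
concentrations, every interaction can be estimated in polynomial time,
including those between two hidden angles. We know of no earlier
guarantee of this kind for a fully connected model with a growing number
of hidden angles.

Score matching can be viewed as fitting first-order differential
equations to a density. Each hidden angle turns out to contribute two
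equations of degree five, however many other angles there are. The idea
of finding a differential equation in the null space of a moment matrix
appears in one dimension in Batenkov (2009); see also Lasserre and
Putinar (2015). Differential equations for directional normalizing
constants underlie the holonomic gradient method (Nakayama et al., 2011).
The main work here is to prove that moments of a fixed order admit no
false equations in any dimension, with polynomial conditioning, and that
the parameters can be read from the true ones.

\section{The sine model with hidden angles}
\label{sec:model}

Let $\theta_1,\ldots,\theta_d$ be observed angles and
$\phi_1,\ldots,\phi_h$ hidden angles. Write
$$
x_i=\theta_i-\mu_i,\quad c_i=\cos x_i,\quad s_i=\sin x_i,\quad
u_j=\sin\phi_j .
$$
The joint density is
\begin{equation}
\label{eq:model}
Z^{-1}\exp\Big\{\sum_{i=1}^d\kappa_ic_i+\sum_{j=1}^h\rho_j\cos\phi_j
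+\tfrac12s^TJs+s^TAu+\tfrac12u^THu\Big\},
\end{equation}
where $J$ and $H$ are symmetric with zero diagonal and $A$ is
$d\times h$. The centres of the hidden angles do not affect the
observations and have been set to zero. The observations are also
unaffected by permuting the hidden angles, or by replacing $\phi_j$ with
$-\phi_j$ and changing the corresponding signs in $A$ and $H$. Call a
combination of these operations a \emph{relabelling}.

The following conditions involve a known number $B\ge2$.
\begin{itemize}
\item[A1] All $\kappa_i$ and $\rho_j$ lie in $[1/B,B]$, and all entries
of $J$, $A$ and $H$ lie in $[-B,B]$.
\item[A2] $\|Az\|\ge\|z\|/B$ for all $z\in\R^h$.
\item[A3] Either (i) $\kappa_i\le\log B$ for every $i$, or (ii) the rows
of $A$ are split into two known groups, each of which satisfies A2 after
any one of its rows is deleted.
\end{itemize}
The case $h=0$ is allowed. Under A3(i) there may be as many hidden as
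observed angles. Under A3(ii) there may be up to $d/2-1$, and all the
concentrations may be as large as $B$.

\begin{thm}
\label{th:main}
There are an absolute constant $C$ and a randomized estimator, computable
in time polynomial in $n$, $d$ and $B$, with the following property.
Assume A1--A3, let $0<\delta<1/3$, and suppose that
$n\ge(dB)^C\log^2(1/\delta)$ independent copies of $\theta$ are observed.
Then, with probability at least $1-\delta$, the estimator finds $h$
exactly and, after a relabelling, estimates every entry of $\mu$ (modulo
$2\pi$), $\kappa$, $\rho$, $J$, $A$ and $H$ with error at most
$$
(dB)^C\{\log(1/\delta)/n\}^{1/2}.
$$
\end{thm}

Time is measured in real arithmetic, with standard numerical problems,
such as eigendecompositions and least squares, solved to accuracy $1/n$.
The exponent in (\ref{eq:model}) is Lipschitz in the parameters, so a
bound of the same form holds in total variation for the joint law of the
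observed and hidden angles.

Any model with positive concentrations and $\operatorname{rank}A=h$
satisfies A1, A2 and A3(i) for large $B$. Letting $n\to\infty$ therefore
gives the following consequence.

\begin{cor}
Among models (\ref{eq:model}) with positive concentrations and $A$ of
full column rank, the law of $\theta$ determines $h$, and determines all
the parameters up to relabelling.
\end{cor}

There is no Gaussian analogue, since a marginal of a Gaussian model is
again a Gaussian model with no hidden variables. Note also that computing
$\log Z$ to within $1$ is NP-hard under A1--A3, with $B$ polynomial in
$d$. To see this, take $h=0$, $\kappa_i=1$, $B=d^3$, and let $-J/B$ be
the adjacency matrix of a graph with $e$ edges and maximum cut $m$. Then
$\log Z=B(2m-e)+O(d\log d)$.

The proof of Theorem \ref{th:main} occupies Sections
\ref{sec:equations}--\ref{sec:reduced} and the Appendix. Throughout,
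$\Lambda$ stands for $(dB)^{C'}$, where the absolute constant $C'$ may
change from one occurrence to the next. A family of vectors is
\emph{well conditioned} if the matrix with these columns has norm at most
$\Lambda$ and has a left inverse of norm at most $\Lambda$. Put
$\varepsilon=\{\log(1/\delta)/n\}^{1/2}$, and call an estimate
\emph{accurate} if its error is at most $\Lambda\varepsilon$.

\section{Differential equations for the observed density}
\label{sec:equations}

\subsection{A single hidden angle}

Let $\A$ be the algebra generated by $X$ and $Y$ with $XY-YX=1$. It acts
on functions and on distributions in one variable $u$, with $X$ as
multiplication by $u$ and $Y=-d/du$. Define two compactly supported
distributions by
$$
\la w,g\ra=\int_0^{2\pi}g(\sin\phi)e^{\rho\cos\phi}d\phi,\qquad
\la v,g\ra=\int_0^{2\pi}g(\sin\phi)\cos\phi\,e^{\rho\cos\phi}d\phi .
$$
The derivatives with respect to $\phi$ of these two integrands integrate
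to zero. Hence
\begin{equation}
\label{eq:pair}
Yv=\rho Xw,\qquad Sw=\rho Xv,\qquad\text{where } S=(1-X^2)Y+X .
\end{equation}
Applying $Y$ to the second equation gives
\begin{equation}
\label{eq:v}
\rho v=(\rho^2X^2-YS)w .
\end{equation}
Substituting this back into (\ref{eq:pair}) shows that $w$ is annihilated
by $L=(1+XY)S-\rho^2X^3$ and by $L'=Y^2S-\rho^2(YX^2-X)$. In expanded
form,
\begin{equation}
\label{eq:L}
\begin{split}
L&=(X-X^3)Y^2+(1+2X^2)Y-\rho^2X^3,\\
L'&=(1-X^2)Y^3+5XY^2-4Y-\rho^2X^2Y+3\rho^2X .
\end{split}
\end{equation}
The terms of highest degree are $-X^3Y^2$ and $-X^2Y^3$. There are 19
other monomials $X^kY^l$ with $k+l\le5$, including $1$; call them
\emph{basic}. The next lemma says that any one of them can be isolated
from the rest. It is proved in the Appendix.

\begin{lem}
\label{lem:one}
For each basic monomial $m$ there is an element $V_m$ of $\A$, whose
coefficients are real polynomials in $\rho$ and $1/\rho$, such that for
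every $\rho\ne0$ and every basic monomial $m'$,
\begin{equation}
\label{eq:isolate}
V_m\,m'-\delta_{mm'}\in\A L+\A L' .
\end{equation}
\end{lem}

Here $\delta_{mm'}$ is the Kronecker delta. Fix an absolute constant
$r\ge15$ bounding the degrees of the $V_m$. Their coefficients are at
most $\Lambda$ for $\rho\in[1/B,B]$.

A simpler version is also needed, in which $X$ replaces $L$ and $L'$ and
the basic monomials are $Y^k$ $(0\le k\le5)$. Since $XY^l=Y^lX+lY^{l-1}$,
the operators
\begin{equation}
\label{eq:null}
V_{Y^k}=\frac{X^k}{k!}\prod_{0\le l\le5,\ l\ne k}\frac{YX-l}{k-l}
\end{equation}
satisfy $V_{Y^k}Y^l-\delta_{kl}\in\A X$ and have degree at most $15$.

\subsection{Many hidden angles}

For a compactly supported distribution $e$ on $\R^h$, put
$$
F[e](s)=e^{s^TJs/2}\,\big\la e,\ \exp(s^TAu+\tfrac12u^THu)\big\ra .
$$
Let $F=F[w_1\otimes\cdots\otimes w_h]$, where $w_j$ is $w$ with
$\rho=\rho_j$. The density of $x$ is then
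\begin{equation}
\label{eq:p}
p(x)=Z^{-1}e^{\kappa^Tc}F(s).
\end{equation}

Extend $A$ to a square matrix $\tilde A$ by appending an orthonormal
basis of the null space of $A^T$. By A2, $\|\tilde A^{-1}\|\le B$. Extend
$H$ by zeros to a $d\times d$ matrix $\tilde H$. With
$\partial_i=\partial/\partial s_i$, define
\begin{equation}
\label{eq:XY}
X_j=\{\tilde A^{-1}(\partial-Js)\}_j,\qquad
Y_j=(\tilde A^Ts)_j+\sum_k\tilde H_{jk}X_k\qquad(j=1,\ldots,d).
\end{equation}
The symmetry of $J$ and $H$ gives the commutation relations
$$
[X_j,X_k]=[Y_j,Y_k]=0,\qquad [X_j,Y_k]=\delta_{jk}.
$$
Thus we have $d$ commuting copies of $\A$, which we call \emph{sites}.
Differentiating $F[e]$ shows that
\begin{equation}
\label{eq:action}
X_jF[e]=F[u_je],\quad Y_jF[e]=F[-\partial e/\partial u_j]\quad(j\le h),
\qquad X_jF[e]=0\quad(j>h).
\end{equation}
Let $L_j$ and $L'_j$ denote (\ref{eq:L}) evaluated at $(X_j,Y_j,\rho_j)$.
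It follows that
\begin{equation}
\label{eq:ann}
L_jF=L'_jF=0\quad(j\le h),\qquad X_jF=0\quad(j>h).
\end{equation}
All the interactions have been absorbed into the linear substitution
(\ref{eq:XY}), and each equation in (\ref{eq:ann}) involves only one
site.

Let $\D_k$ be the span of the operators $\partial^\beta s^\alpha$ of
degree $|\alpha|+|\beta|\le k$, with these monomials taken as an
orthonormal basis. Let $\E$ be the span of the $s_i$ and $\partial_i$,
and let $N\subset\E$ be the span of the $X_j$ with $j>h$. The
substitution (\ref{eq:XY}) and its inverse have coefficients at most
$\Lambda$. So for fixed $k$ the ordered monomials in the $X_j$ and $Y_j$
form a well-conditioned basis of $\D_k$. We put $X_j$ to the left of
$Y_j$ when $j\le h$, and to the right when $j>h$.

In $\D_5$, replace the basis elements $X_j^3Y_j^2$ and $X_j^2Y_j^3$
$(j\le h)$ by $L_j$ and $L'_j$. The basis remains well conditioned and
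now has two parts. The first consists of the $L_j$, the $L'_j$, and the
monomials containing some $X_j$ with $j>h$. Its span, $\I$ say,
annihilates $F$. The second consists of the products $m=\prod_jm_j$ of
basic monomials, one from each site, with total degree at most five.
Hence every $P\in\D_5$ has a unique expansion
\begin{equation}
\label{eq:expand}
P=P_0+\sum_ma_m\,m,\qquad P_0\in\I .
\end{equation}
If $P\in\E$, then $P_0\in N$.

\section{The moment matrix and its null space}
\label{sec:matrix}

The derivative of the exponent in (\ref{eq:model}) with respect to $x_i$
is at most $2dB$ in modulus. The same bound holds for the logarithmic
derivative of the marginal density of $x_i$, and of its conditional
density given the other observed angles. In particular, the marginal
density is at most $2dB$. With $\tau=(8\pi d^2B)^{-2}$, the set where
$c_i^2<\tau$ has length at most $2\pi\tau^{1/2}$, and so
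\begin{equation}
\label{eq:edge}
\Pr(c_i^2<\tau)\le1/(2d).
\end{equation}
Fix a smooth function $\eta_0$ with values in $[0,1]$, equal to $0$ on
$(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put
$\eta(t)=\eta_0\{(1-t^2)/\tau\}$ and $\chi=\prod_i\eta(s_i)$. By
(\ref{eq:edge}), $E(\chi)\ge1/2$.

By (\ref{eq:p}), the vector $s$ has density
$Z^{-1}F(s)\prod_i\omega_i(s_i)$ on $(-1,1)^d$, where
$$
\omega_i(t)=2(1-t^2)^{-1/2}\cosh\{\kappa_i(1-t^2)^{1/2}\}.
$$
For a differential operator $P$, define
$$
\ell(P)=Z^{-1}\int(PF)(s)\prod_i\eta(s_i)\omega_i(s_i)\,ds .
$$
Then $\ell(1)\ge1/2$, and integration by parts gives
\begin{equation}
\label{eq:moment}
\ell(\partial^\beta s^\alpha)=(-1)^{|\beta|}
E\Big\{s^\alpha\prod_i
\frac{(\eta\omega_i)^{(\beta_i)}(s_i)}{\omega_i(s_i)}\Big\}.
\end{equation}
The statistic in braces depends on the parameters only through $\mu$ and
$\kappa$. For $|\alpha|+|\beta|\le5r+5$, only a bounded number of its
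factors involve a derivative, and the others are at most $1$ in modulus.
On the support of $\eta$, the derivatives of $\log\omega_i$ of any fixed
positive order in $(t,\kappa_i)$ are at most $\Lambda$. Hence the
statistic is bounded by $\Lambda$, and is $\Lambda$-Lipschitz in
$(\mu,\kappa)$ for $\kappa\in[0,B]^d$.

Define the \emph{moment matrix} $W$ to have entries $\ell(QP)$, with rows
indexed by the monomials $Q$ of $\D_{5r}$ and columns by the monomials
$P$ of $\D_5$. Its size is polynomial in $d$, its norm is at most
$\Lambda$, and its entries are known linear combinations of the moments
(\ref{eq:moment}). We regard $W$ as a linear map on $\D_5$. Note that
$WP$ depends on $P$ only through the function $PF$.

\begin{thm}
\label{th:gap}
Assume A1 and A2. The null space of $W$ is $\I$, and the coefficients in
(\ref{eq:expand}) satisfy
\begin{equation}
\label{eq:gap}
\max_m|a_m|\le\Lambda\|WP\|.
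\end{equation}
The restriction of $W$ to $\E$ has null space $N$. The nonzero singular
values of $W$, and of this restriction, are at least $1/\Lambda$.
\end{thm}

\begin{proof}
Clearly $W\I=0$. The support of a product $m=\prod m_j$ is the set of
sites with $m_j\ne1$; it has at most five elements. Let $V_m$ be the
product, over this support, of the operators $V_{m_j}$ from Lemma
\ref{lem:one} or from (\ref{eq:null}), each taken at its own site. An
empty product is $1$. Then $V_m\in\D_{5r}$ and $\|V_m\|\le\Lambda$, so
$|\ell(V_mP)|\le\Lambda\|WP\|$.

Different sites commute. Therefore (\ref{eq:isolate}), (\ref{eq:null})
and (\ref{eq:ann}) show that $V_mm'F=0$ unless $m'$ agrees with $m$ on
the support of $m$. If it does agree, then $V_mm'F=(m'/m)F$, where $m'/m$
denotes the product of the remaining factors of $m'$. Thus
$$
\ell(V_mP)=a_m\,\ell(1)+\sum_{m'}a_{m'}\,\ell(m'/m),
$$
where every $m'$ in the sum has strictly larger support than $m$. The sum
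has at most $\Lambda$ terms, $|\ell(m'/m)|\le\Lambda$, and
$\ell(1)\ge1/2$. Downward induction on the size of the support, from five
to zero, gives (\ref{eq:gap}). There are only six steps, so the loss is
polynomial.

By (\ref{eq:gap}), $\|P-P_0\|\le\Lambda\|WP\|$, and the other statements
follow.
\end{proof}

\section{Hybrid estimation of $\mu$ and $\kappa$}
\label{sec:hybrid}

As in the hybrid strategy of Mardia, Kent and Laha (2016), some
parameters are estimated first and then treated as known. The analysis
involves at most $\Lambda$ sample averages, each of a statistic bounded
by $\Lambda$ and evaluated at the true parameters. By Hoeffding's
inequality they are all accurate with probability at least $1-\delta/2$.
From now on we work on this event. Each statistic is $\Lambda$-Lipschitz
in the parameters it involves, so the averages remain accurate when
accurate estimates are substituted.

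\subsection{Centring}

The density (\ref{eq:model}) is unchanged by $(x,\phi)\mapsto(-x,-\phi)$,
so $E(s_i)=0$. The reflection $x_i\mapsto\pi-x_i$ changes only the term
$\kappa_ic_i$. Conditioning on $|c_i|$ therefore gives
\begin{equation}
\label{eq:tanh}
E(c_i)=E\{c_i\tanh(\kappa_ic_i)\}.
\end{equation}
By A1 and (\ref{eq:edge}), this quantity is at least $1/\Lambda$. Hence
the sample mean direction of $\theta_i$ is an accurate estimate of
$\mu_i$.

\subsection{Moderate concentrations}

Assume A3(i). Let $g_n(k)$ be the sample average of
$c_i\tanh(kc_i)-c_i$, computed with the estimated centre. Let
$\hat\kappa_i$ minimize $|g_n|$ on $[0,\log B]$. By (\ref{eq:tanh}),
$|g_n(\kappa_i)|\le\Lambda\varepsilon$. On this interval $g_n'$ is at
least $B^{-2}$ times the sample average of $c_i^2$, and so is at least
$1/\Lambda$. Thus $\hat\kappa_i$ is accurate, and it can be found by
bisection.

\subsection{High concentrations}

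For large $\kappa_i$ the reflected configurations can be too rare to be
useful. Under A3(ii) we use first-order equations instead. Work on the
part of the torus where no $c_i$ vanishes, and write
$\partial_i=c_i^{-1}\partial/\partial x_i$ and $t_i=\tan x_i$. For a
product $Q$ of at most $r+1$ of the operators $\partial_i$, $s_i$ and
$t_i$, put
$$
\ell^*(Q)=\int\chi\,(Qp)\,dx .
$$
After integration by parts, this is the expectation of a known function
of $x$ which is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. It can
therefore be estimated accurately without knowing $\kappa$.

Let $\mathcal G$ be one of the two groups, and consider the operators
$$
P=\sum_{i\in\mathcal G}(v_i\partial_i+a_it_i)+g^Ts .
$$
Set $v_i=0$ outside $\mathcal G$, and let $\|P\|$ be the Euclidean norm
of $(v,a,g)$. Let $W^*P$ be the vector of all $\ell^*(QP)$, where $Q$ is
a product of length at most $r$.

\begin{lem}
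\label{lem:kappa}
Under A1 and A3(ii), $|a_i-\kappa_iv_i|\le\Lambda\|W^*P\|$ for all
$i\in\mathcal G$.
\end{lem}

\begin{proof}
The other group provides a left inverse $G$ of $A$, with $\|G\|\le B$,
whose columns indexed by $\mathcal G$ are zero. Define vectors of $h$
operators by
$$
X^*=G\{\partial+\operatorname{diag}(\kappa)t-Js\},\qquad
Y^*=A^Ts+HX^* .
$$
They obey the same commutation relations as before. Since
$\partial_ic_i=-t_i$, they act on $e^{\kappa^Tc}F[e]$ as in
(\ref{eq:action}). Put $\beta=G(g+Jv)$ and $\alpha=A^Tv-H\beta$. Direct
substitution gives
$$
Pp=(\alpha^TX^*+\beta^TY^*+\psi)p,\qquad
\psi=\sum_{i\in\mathcal G}(a_i-\kappa_iv_i)t_i+s^T(I-AG)(g+Jv).
$$
Multiplication by $\psi$ commutes with $X^*$ and $Y^*$, because
$G(I-AG)=0$ and no coordinate in $\mathcal G$ is differentiated. The
operators $V_X$ and $V_Y$ of Lemma \ref{lem:one}, evaluated at
$(X_j^*,Y_j^*,\rho_j)$, therefore send $Pp$ to $\alpha_jp$ and
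$\beta_jp$. As $\ell^*(1)\ge1/2$, we obtain
$\|\alpha\|+\|\beta\|\le\Lambda\|W^*P\|$. Taking $Q=\psi$ now gives
\begin{equation}
\label{eq:psi}
E(\chi\psi^2)\le\Lambda\|\psi\|\,\|W^*P\|,
\end{equation}
where $\|\psi\|$ is the norm of the coefficients of the $s_i$ and $t_i$
in $\psi$.

For a lower bound, condition on all the observed angles except $x_i$.
The conditional density is at least $1/(2\pi e)$ within distance
$1/(2dB)$ of its mode. This range contains an arc of length
$\lambda=1/(4dB)$ on which $\eta(s_i)=1$. As a function of $x_i$, write
$\psi=b_0+b_1s_i+b_2t_i$. Then
$$
\psi^2\ge(b_0c_i+b_1s_ic_i+b_2s_i)^2 .
$$
The right side is the square of a trigonometric polynomial of degree two.
Its integral over the arc is at least an absolute constant times
$\lambda^9(b_1^2+b_2^2)$, by Lagrange interpolation at five points with
spacing $\lambda/5$, averaged over translations. Also
$E\prod_{k\ne i}\eta(s_k)\ge1/2$. Choosing the best $i$ gives
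$E(\chi\psi^2)\ge\|\psi\|^2/\Lambda$. Together with (\ref{eq:psi}), this
proves the lemma.
\end{proof}

Fix $i\in\mathcal G$. By A3(ii) there is a vector $v$ supported on
$\mathcal G$ with $v_i=1$, $A^Tv=0$ and $\|v\|\le2B^2d^{1/2}$. With
$a_k=\kappa_kv_k$ and $g=-Jv$, we get $Pp=0$ and $\|P\|\le6d^2B^3$. Now
minimize the sample version of $\|W^*P\|$ subject to $v_i=1$ and
$\|P\|\le6d^2B^3$. This is a convex least squares problem, and its
solution satisfies $\|W^*P\|\le\Lambda\varepsilon$. By Lemma
\ref{lem:kappa}, its coefficient $a_i$, truncated to $[0,B]$, is an
accurate estimate of $\kappa_i$.

\section{The estimator for the reduced model and its properties}
\label{sec:reduced}

Substituting $\hat\mu$ and $\hat\kappa$ into the sample version of
(\ref{eq:moment}) gives an accurate estimate $W_n$ of $W$. It remains to
recover $h$, $\rho$, $J$, $A$ and $H$.

Take $C$ in Theorem \ref{th:main} so large that
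$2\Lambda\varepsilon\le n^{-1/4}\le1/(2\Lambda)$ for each of the finitely
many $\Lambda$ in the proof. The perturbation theorems of Weyl, Wedin,
and Bauer and Fike (Stewart and Sun, 1990) then have the following
consequences for a matrix of norm at most $\Lambda$ which has been
estimated accurately.

\begin{description}
\item[Property 1.] Suppose that the nonzero singular values are at least
$1/\Lambda$. Discarding estimated singular values below $n^{-1/4}$ gives
the correct rank, and accurate orthogonal projections onto the null space
and the range. If the matrix has full column rank, least squares
solutions are accurate for accurately estimated right sides of norm at
most $\Lambda$.
\item[Property 2.] Suppose that there is a well-conditioned basis of real
eigenvectors. Then the estimated eigenvalues, suitably matched, are
accurate. If the eigenvalues are at least $1/\Lambda$ apart, the
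estimated unit eigenvectors can be taken real, and are accurate up to
sign.
\end{description}

The steps below are described for $W$. The estimator applies them to
$W_n$, and for each step we check the conditions which make its output
accurate. Subspaces are represented by their orthogonal projections.

\begin{itemize}
\item[(a)] \emph{The number of hidden angles.} By Theorem \ref{th:gap}
and Property 1, we obtain $\I$ and $N$, and hence $h=d-\dim N$. If $h=0$,
go to step (f).

Write the commutator on $\E$ as $[P,Q]=P^T\Omega Q$, where $\Omega$ is a
known orthogonal skew-symmetric matrix. The elements of $N$ commute, so
$N$ is orthogonal to $\Omega N$. If $\Pi_N$ is the projection onto $N$,
then
$$
\Pi=I-\Pi_N-\Omega\Pi_N\Omega^T
$$
is the projection onto a subspace $\E_0$ of dimension $2h$. For $j\le h$,
the operators $X_j$ and $Y_j$ commute with $N$, so they are orthogonal to
$\Omega N$. Thus $\bar X_j=\Pi X_j$ and $\bar Y_j=\Pi Y_j$ differ from
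$X_j$ and $Y_j$ by elements of $N$. They form a well-conditioned basis of
$\E_0$, with unchanged commutators. This basis is not yet known.

\item[(b)] \emph{Leading terms.} Given $P\in\D_5$, project it onto $\I$
and keep the part of degree five, regarded as a polynomial in commuting
elements of $\E$. Then apply $\Pi$ to each linear factor. The last
operation removes every term with a factor in $N$. The range of the
resulting linear map is therefore
$$
\Sigma=\operatorname{span}\{\bar X_j^3\bar Y_j^2,\
\bar X_j^2\bar Y_j^3:\ j\le h\}.
$$
These generators are well conditioned, and have preimages $-L_j$ and
$-L'_j$ of norm at most $\Lambda$. So the nonzero singular values of the
map are at least $1/\Lambda$, and Property 1 gives $\Sigma$.

\item[(c)] \emph{Diagonal maps.} A linear map $T$ of $\E$ acts on these
polynomials by the product rule. Let $\mathcal T$ be the space of maps
satisfying the linear equations $T=\Pi T\Pi$ and
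$(I-\Pi_\Sigma)T\Pi_\Sigma=0$, where $\Pi_\Sigma$ is the projection onto
$\Sigma$. We have
\begin{align*}
T(\bar X_j^3\bar Y_j^2)&=3\bar X_j^2\bar Y_j^2\,T\bar X_j
+2\bar X_j^3\bar Y_j\,T\bar Y_j,\\
T(\bar X_j^2\bar Y_j^3)&=2\bar X_j\bar Y_j^3\,T\bar X_j
+3\bar X_j^2\bar Y_j^2\,T\bar Y_j .
\end{align*}
Let $z\ne\bar Y_j$ be a basis vector of $\E_0$. The monomial
$\bar X_j^3\bar Y_jz$ is not a generator of $\Sigma$, and its coefficient
in the first line is twice the coefficient of $z$ in $T\bar Y_j$. The
second line treats $T\bar X_j$ in the same way. Hence $\mathcal T$
consists exactly of the maps of $\E_0$ which are diagonal in the basis
$(\bar X_j,\bar Y_j)$. The same calculation bounds the distance from any
$T$ to $\mathcal T$ by $\Lambda$ times the residual in the defining
equations. So Property 1 gives $\mathcal T$. The use of infinitesimal
symmetries to find hidden linear forms follows Kayal (2012).

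\item[(d)] \emph{Eigenvectors.} Draw a $2d\times2d$ matrix $\Gamma$ of
independent standard normal variables, and project $\Gamma/\|\Gamma\|_F$
onto $\mathcal T$. Before the normalization, the difference of any two
diagonal entries of the projection is a centred normal variable. Its
variance is at least $1/\Lambda$, because $\mathcal T$ contains an
element of norm at most $\Lambda$ for which that difference is $1$. Also
$\Pr(\|\Gamma\|_F>4d)\le1/4$. So with probability at least $1/2$ the $2h$
eigenvalues on $\E_0$ are $1/\Lambda$ apart.

Make $n$ independent draws, and keep the one whose computed eigenvalues
on $\E_0$ have the largest minimum spacing. Except with probability
$2^{-n}\le\delta/2$, Property 2 shows that its true spacing is at least
$1/\Lambda$ and that its eigenvectors are accurate. This gives the $2h$
lines spanned by the $\bar X_j$ and $\bar Y_j$, without their labels.

\item[(e)] \emph{Scales and hidden concentrations.} Let $\xi$ be a unit
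vector on one of these lines. Among unit vectors on the other lines, the
commutator with $\xi$ has modulus at least $1/\Lambda$ on one line and is
zero on the rest. Choose $\zeta$ on that line with $[\xi,\zeta]=1$. For
some $j$, and some $\gamma$ with $1/\Lambda\le|\gamma|\le\Lambda$,
\begin{equation}
\label{eq:cases}
(\xi,\zeta)=(\gamma\bar X_j,\ \bar Y_j/\gamma)\quad\text{or}\quad
(\xi,\zeta)=(\gamma\bar Y_j,\ -\bar X_j/\gamma).
\end{equation}
Solve by least squares the following equations in 15 unknowns, in which
the products are products of operators:
\begin{equation}
\label{eq:ls}
W\Big(-\xi^3\zeta^2+\sum_{k+l\le4}a_{kl}\,\xi^k\zeta^l\Big)=0 .
\end{equation}
The bars in (\ref{eq:cases}) can be ignored here, since the elements of
$N$ annihilate $F$ and commute with each other and with $X_j$ and $Y_j$.
All monomials of degree at most four at site $j$ are basic. So by
(\ref{eq:gap}) the columns of this system are well conditioned, and
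Property 1 applies.

The operator which solves (\ref{eq:ls}) is $\gamma L_j$ in the first case
of (\ref{eq:cases}) and $\gamma L'_j$ in the second. From (\ref{eq:L}),
$$
a_{30}=-\rho_j^2/\gamma^2,\quad a_{12}=\gamma^2\quad\text{(first case)};
\qquad a_{30}=1/\gamma^2\quad\text{(second case)}.
$$
The sign of $a_{30}$ distinguishes the cases with margin $1/\Lambda$.
Keep the $h$ lines for which it is negative. For each of them,
$$
\rho_j=(-a_{12}a_{30})^{1/2},\qquad
(\bar X_j,\bar Y_j)=\pm(a_{12}^{-1/2}\xi,\ a_{12}^{1/2}\zeta).
$$
These formulas preserve accuracy. The undetermined signs and ordering
amount to a relabelling.

\item[(f)] \emph{Interactions.} By (\ref{eq:XY}), modulo $N$,
$$
\partial_i\equiv\sum_{k=1}^dJ_{ik}s_k+\sum_{j=1}^hA_{ij}\bar X_j,\qquad
\bar Y_j\equiv\sum_{i=1}^dA_{ij}s_i+\sum_{k=1}^hH_{jk}\bar X_k .
$$
The vectors $s_1,\ldots,s_d,X_1,\ldots,X_d$ form a well-conditioned basis
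of $\E$. Hence the projections of
$s_1,\ldots,s_d,\bar X_1,\ldots,\bar X_h$ orthogonal to $N$ are well
conditioned. Least squares now gives accurate estimates of $J$, $A$ and
$H$.
\end{itemize}

Errors pass through a fixed number of stages, each of which loses a
factor $\Lambda$. Every matrix has size polynomial in $d$, and the total
probability of failure is at most $\delta$. This completes the proof of
Theorem \ref{th:main}.

\section{Discussion}

The estimator keeps the main attraction of score matching. It is built
from sample averages and linear algebra, and never evaluates a
normalizing constant or a posterior distribution. Mardia, Kent and Laha
(2016) observe that score matching uses moments of about twice the order
of the sufficient statistics. Theorem \ref{th:gap} shows that, for the
weighted moments (\ref{eq:moment}), one further fixed increase in order
is enough for any number of hidden angles satisfying A2.

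There are several limitations.
\begin{itemize}
\item The constants $r$ and $C$ have not been evaluated, and no claim is
made about performance at realistic sample sizes.
\item Condition A2 cannot simply be dropped. Attach a path of $h$ hidden
angles to one observed angle, with all concentrations and all
interactions along the path equal to $1$. Read from the far end, the path
is a Markov chain. Its kernels do not involve $\rho_h$, and each
contracts total variation by a factor of at most $1-e^{-4}$. So
distinguishing $\rho_h=1$ from $\rho_h=2$ takes exponentially many
observations.
\item Condition A3 is used only to estimate $\kappa$. Without it, Theorem
\ref{th:main} holds with $B$ replaced by any known bound for both $B$ and
$\max_ie^{\kappa_i}$. We do not know whether this loss is necessary.
\item Equation (\ref{eq:XY}) uses the fact that each observed angle
interacts with the hidden angles through a single function. The general
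multivariate von Mises model, in which both its sine and its cosine take
part, is not covered.
\end{itemize}

\section{Appendix}

Here we prove Lemma \ref{lem:one}. Take complex coefficients in $\A$, and
at first fix a complex number $\rho\ne0$. Let $M_\rho=\A/(\A L+\A L')$.
On $(-1,1)$ put $c=(1-u^2)^{1/2}$ and $y=e^{\rho c}/c$. Differentiation
shows that the pair $(w,v)=(y,cy)$ satisfies (\ref{eq:pair}). Hence it
satisfies (\ref{eq:v}), and $Ly=L'y=0$.

\medskip\noindent
\emph{A basis.} By reduction of the terms of highest degree, $M_\rho$ is
spanned by the monomials $X^kY^l$ with $k\le1$, or $l\le1$, or $k=l=2$.
We show that their images in $\A y$ are linearly independent. A relation
among them has the form $\sum_lP_l(u)Y^ly=0$, with polynomials $P_l$ such
that $\deg P_2\le2$ and $\deg P_l\le1$ for $l\ge3$. Near $u=\pm1$, the
function $Y^ly$ is asymptotic to a nonzero multiple of
$(1\mp u)^{-l-1/2}$. So the last nonzero $P_l$ vanishes at both
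endpoints. This forces $P_l=0$ for $l\ge3$, and $P_2=a(1-u^2)$ for a
constant $a$.

Since $YS=(1-X^2)Y^2+3XY-1$, the relation can be rewritten as
$$
a\,YSy+P(u)Yy+Q(u)y=0
$$
with polynomials $P$ and $Q$. By (\ref{eq:v}),
$YSy=\rho^2u^2y-\rho cy=O(1/c)$. Hence $P(\pm1)=0$, say $P=(1-u^2)R$.
Then (\ref{eq:pair}) gives $P\,Yy=\rho uR\,cy-uRy$. As $c$ is not a
rational function, the total coefficient $\rho(uR-a)$ of $cy$ must
vanish. So $a=0$ and $R=0$, and then $Q=0$. Thus $M_\rho$ is isomorphic
to $\A y$, and the 19 basic monomials are linearly independent in it.

\medskip\noindent
\emph{Simplicity.} The module $\A y$ lies in $\C(u,c)e^{\rho c}$, which
has dimension two over $\C(u)$. Let $M'$ be a nonzero submodule, and take
$0\ne f=Re^{\rho c}\in M'$, where now $R\in\C(u,c)$. Suppose that
$f'/f=R'/R-\rho u/c$ is rational. It is then unchanged by $c\mapsto-c$.
Writing $\bar R$ for the image of $R$ under this map, we get
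$$
R'/R-\bar R'/\bar R=2\rho u/c .
$$
On analytic continuation to $u=\infty$, the left side tends to zero and
the right side does not. This contradiction shows that $f$ and $f'$ are
independent over $\C(u)$. Hence every element of $\A y/M'$ is annihilated
by a nonzero polynomial in $X$.

This quotient is the direct sum of the generalized eigenspaces of $X$,
and each of them is an $\A$-module. If the quotient is nonzero, then $y$
has a nonzero image $\bar w$ in one of them, with eigenvalue $u_0$, say.
Let $\bar v$ be the image of $cy$, which belongs to $\A y$ by
(\ref{eq:v}). Put $z=X-u_0$, and define the order of an element $e$ to be
the least $k$ with $z^ke=0$. If $e$ has order $k\ge1$, then
$$
z^kYe=kz^{k-1}e\ne0,
$$
and $Ye$ has order $k+1$. Let $\bar w$ have order $k$. The first equation
in (\ref{eq:pair}) shows that $\bar v$ has order at most $k-1$, and the
second then gives $z^{k-1}S\bar w=0$. However,
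\begin{align*}
z^kS\bar w&=k(1-u_0^2)\,z^{k-1}\bar w\ne0&&(u_0\ne\pm1),\\
z^{k-1}S\bar w&=(1-2k)u_0\,z^{k-1}\bar w\ne0&&(u_0=\pm1).
\end{align*}
This is a contradiction. So $M'=\A y$, and $M_\rho$ is simple.

Two classical results now apply. By Dixmier's form of Schur's lemma,
every endomorphism of a simple module of countable dimension over a
complex algebra is a scalar (Wallach, 1988, Section 0.5). By Jacobson's
density theorem, an element of the algebra can then be chosen to take any
finite linearly independent family in the module to any prescribed images
(Lang, 2002, Ch.\ XVII). Hence (\ref{eq:isolate}) can be solved for each
fixed $\rho\ne0$.

\medskip\noindent
\emph{Dependence on $\rho$.} Now treat $\rho$ as an indeterminate, and
let $M$ be the module $\A/(\A L+\A L')$ with coefficients in
$\C[\rho,1/\rho]$. Let $K$ be the quotient of $M^{19}$ by the submodule
generated by the vector of basic monomials. The lemma asserts that the 19
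coordinate vectors lie in this submodule, that is, $K=0$. The result for
fixed $\rho$ gives
\begin{equation}
\label{eq:fibre}
K=(\rho-\rho_0)K\qquad(\rho_0\ne0).
\end{equation}

With a bound on the degrees of the $V_m$ and of the multipliers of $L$
and $L'$, equations (\ref{eq:isolate}) form a finite linear system whose
coefficients are polynomials in $\rho$. There are uncountably many
$\rho_0$, so a single bound makes this system solvable for infinitely
many of them. Comparison of ranks shows that it is then solvable over
$\C(\rho)$. Clearing denominators gives a nonzero polynomial $q(\rho)$
with $qK=0$. Factorizing $q$ and using (\ref{eq:fibre}), together with
the invertibility of $\rho$, gives $K=qK=0$.

Finally, $L$ and $L'$ have real coefficients, so the numerical
coefficients of the $V_m$ may be replaced by their real parts. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
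\setlength{\parskip}{4pt}

Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models
with latent variables: efficient methods and guarantees. \emph{Ann.
Statist.}, 41:401--435.

Bao, F., Li, C., Xu, K., Su, H., Zhu, J., and Zhang, B. (2020). Bi-level
score matching for learning energy-based latent variable models.
\emph{Advances in Neural Information Processing Systems}, 33.

Batenkov, D. (2009). Moment inversion problem for piecewise D-finite
functions. arXiv:0901.4665.

Bresler, G., Koehler, F., and Moitra, A. (2019). Learning restricted
Boltzmann machines via influence maximization. \emph{Proc. 51st ACM
Symposium on Theory of Computing}.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent
variable graphical model selection via convex optimization. \emph{Ann.
Statist.}, 40:1935--1967.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models
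by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709.

Kayal, N. (2012). Affine projections of polynomials. \emph{Proc. 44th ACM
Symposium on Theory of Computing}.

Klein, N., Orellana, J., Brincat, S., Miller, E. K., and Kass, R. E.
(2020). Torus graphs for multivariate phase coupling analysis.
\emph{Ann. Appl. Statist.}, 14:635--660.

Lang, S. (2002). \emph{Algebra}, revised 3rd edition. Springer.

Lasserre, J.-B. and Putinar, M. (2015). Algebraic-exponential data
recovery from moments. \emph{Discrete Comput. Geom.}, 54. See also
arXiv:1401.6831.

Mardia, K. V., Hughes, G., Taylor, C. C., and Singh, H. (2008). A
multivariate von Mises distribution with applications to bioinformatics.
\emph{Canad. J. Statist.}, 36:99--109.

Mardia, K. V., Kent, J. T., and Laha, A. K. (2016). Score matching
estimators for directional distributions. arXiv:1604.08470.

Matsuda, T. and Hyv\"arinen, A. (2019). Estimation of non-normalized
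mixture models. \emph{Proc. 22nd AISTATS}. See also arXiv:1805.07516.

Nakayama, H., Nishiyama, K., Noro, M., Ohara, K., Sei, T., Takayama, N.,
and Takemura, A. (2011). Holonomic gradient descent and its application
to the Fisher--Bingham integral. \emph{Adv. Appl. Math.}, 47:639--658.

Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A., and
Risteski, A. (2023). Provable benefits of score matching.
arXiv:2306.01993.

Singh, H., Hnizdo, V., and Demchuk, E. (2002). Probabilistic model for
two dependent circular variables. \emph{Biometrika}, 89:719--723.

Stewart, G. W. and Sun, J.-G. (1990). \emph{Matrix Perturbation Theory}.
Academic Press.

Wallach, N. R. (1988). \emph{Real Reductive Groups I}. Academic Press.
\endgroup
\end{document}
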